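# Revenue Management Under a General Choice Model: A Supporting-Line Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Talluri and van Ryzin (2004) characterized the optimal control of a single flight leg when at most one customer arrives per period and buys at most one seat according to an arbitrary discrete choice model. With time-invariant data, the seller needs only an ordered list of efficient offer sets, and the largest optimal index rises with remaining capacity and falls with remaining time. We give a short, self-contained proof of this theorem with no added assumptions. Draw the line through two adjacent points of the value function. One step of the Bellman equation moves it to a parallel line that supports the next value function. This single observation gives concavity in capacity, monotonicity of the marginal values in time, and their nonnegativity.

*Key words:* revenue management; discrete choice; dynamic programming; monotone policies; supporting lines

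## 1. Introduction and Overview

An airline that closes a fare changes the demand for the fares it leaves open. Its decision is therefore a set of products, and there are exponentially many sets to choose from. Talluri and van Ryzin (2004, Theorem 1) showed that only the *efficient* sets matter, and that the best of these moves monotonically with capacity and time. Most of the work lies in showing that the marginal value of a seat decreases with capacity and increases with time. They prove the first property by expanding a second difference and exchanging optimal sets between states, and the second by a further argument.

Such properties have a long history. Derman et al. (1972) obtained ordered thresholds for sequential assignment, and Lee and Hersh (1993) treated seat control with independent demands. Gallego and van Ryzin (1994) and Zhao and Zheng (2000) treated continuous-time pricing. Berbeglia and Joret (2016) proved related monotonicity results for revenue-ordered offer sets under regular choice models. Gallego and Topaloglu (2019) give a textbook account of the single-leg problem in terms of a one-period profit function.

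The closest precedent for our induction is Lu (2018, Theorem 1), who studies a model in which requests are accepted or rejected. Lu shows that concavity in one period makes the marginal values of the next period interlace with the current ones, and that interlacing restores concavity. The two interlacing inequalities are proved separately there, one by a case analysis of the acceptance decisions.

Our contribution is a simpler proof of the inductive step. We substitute a straight line for the value function in the Bellman equation and read both inequalities from the result. Affine upper bounds on value functions are familiar in revenue management (Adelman 2007, Zhang and Adelman 2009). Here the line is chosen so that the bound is exact at the state of interest. We have not seen this argument used for the theorem. The two remaining steps, which pass from marginal values to offer sets, are condensed versions of arguments of Talluri and van Ryzin, and we prove both in full.

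We set out the model in §2 and prove the theorem in §3. Section 4 compares the proof with earlier ones, and §5 concludes.

## 2. Model

The products are $N=\{1,\dots,n\}$, with fares $r_j\ge 0$. In each period the seller offers a set $S\subseteq N$, possibly empty, and one customer arrives with probability $\lambda$. The customer buys one unit of product $j\in S$ with probability $P_j(S)$ and otherwise buys nothing. We require only that $P_j(S)\ge0$ and $\sum_{j\in S}P_j(S)\le 1$. The purchase probability and expected revenue per arrival are

$$Q(S)=\sum_{j\in S}P_j(S),\qquad R(S)=\sum_{j\in S}r_jP_j(S).$$

We take $0<\lambda\le1$. (If $\lambda=0$, every set is optimal in every state and the theorem is trivial.) The words *increasing* and *decreasing* are used in the weak sense.

## 3. Optimization

Let $V_t(x)$ be the optimal expected revenue with $t$ periods and $x$ seats left. For $t,x\ge1$, the dynamic program is

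$$V_t(x)=\max_{S\subseteq N}\Big\{\lambda R(S)+\lambda Q(S)\,V_{t-1}(x-1)+\big(1-\lambda Q(S)\big)V_{t-1}(x)\Big\},\tag{1}$$

with $V_0(x)=V_t(0)=0$. A policy is optimal if it attains this maximum in every state. We let $x$ range over all nonnegative integers, which does not affect the values at or below any given aircraft capacity.

Write $\Delta V_t(x)=V_t(x)-V_t(x-1)$ for $x\ge1$. The expression in braces equals

$$V_{t-1}(x)+\lambda\big(R(S)-vQ(S)\big),\qquad v=\Delta V_{t-1}(x).\tag{2}$$

Thus the optimal sets are the maximizers of $R(S)-vQ(S)$, and the state enters the decision only through $v$.

### 3.1. Efficient Sets

We use the definition of Talluri and van Ryzin.

**Definition 1.** A set $U$ is *inefficient* if some probability distribution $\alpha$ on the subsets of $N$ satisfies

$$\sum_S\alpha(S)Q(S)\le Q(U)\quad\text{and}\quad\sum_S\alpha(S)R(S)>R(U).$$

All other sets are *efficient*.

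**Proposition 1.** *If $v\ge0$, every maximizer $U$ of $R(S)-vQ(S)$ is efficient.*

**Proof.** Average the inequalities $R(S)-R(U)\le v\,(Q(S)-Q(U))$ with weights $\alpha(S)$. If $\sum_S\alpha(S)Q(S)\le Q(U)$, the averaged right side is at most zero, so $\sum_S\alpha(S)R(S)\le R(U)$. $\square$

List the efficient sets as $S_1,\dots,S_m$ in increasing order of $Q$, breaking ties in any fixed way. Put $Q_k=Q(S_k)$ and $R_k=R(S_k)$. The revenues $R_k$ are then increasing too: if $k<l$ and $R_k>R_l$, the distribution concentrated on $S_k$ would make $S_l$ inefficient.

### 3.2. Characterization of the Optimal Policy

Let $\kappa(v)$ be the largest index $k$ that maximizes $R_k-vQ_k$. The first lemma is the usual comparative statics argument (Topkis 1978; Talluri and van Ryzin 2004, Lemmas 2 and 3).

**Lemma 1.** *The function $\kappa$ is decreasing.*

**Proof.** Let $v\le w$ and $k=\kappa(v)$. Every $l>k$ satisfies

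$$R_l-R_k<v\,(Q_l-Q_k)\le w\,(Q_l-Q_k),$$

so $l$ is not a maximizer at $w$. $\square$

The second lemma contains all that we need about the dynamic program.

**Lemma 2.** *For all $t\ge1$ and $x\ge1$,*

$$\Delta V_t(x+1)\ \le\ \Delta V_{t-1}(x)\ \le\ \Delta V_t(x).\tag{3}$$

**Proof.** We use induction on $t$. The function $V_{t-1}$ is concave: it is zero if $t=1$, and otherwise its increments decrease by (3) for $t-1$.

Fix $x\ge 1$, and let $L$ be the line that agrees with $V_{t-1}$ at $x-1$ and $x$. Its slope is $v=\Delta V_{t-1}(x)$, and $V_{t-1}\le L$ by concavity. Replace $V_{t-1}$ by $L$ on the right side of (1), written at a capacity $y\ge1$. This cannot lower that side, because the weights are probabilities, and it changes nothing when $y=x$. Since $L(y-1)=L(y)-v$, we obtain

$$V_t(y)\le L(y)+c,\qquad\text{with equality at }y=x,\tag{4}$$

where $c=\lambda\max_S\{R(S)-vQ(S)\}$ does not depend on $y$. The inequality also holds at $y=0$, because $V_t(0)=V_{t-1}(0)\le L(0)$ and the empty set gives $c\ge0$.

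Subtracting the equality at $x$ from the inequalities at $x+1$ and $x-1$ gives $\Delta V_t(x+1)\le v$ and $-\Delta V_t(x)\le -v$. This is (3). $\square$

The theorem now follows.

**Theorem 1 (Talluri and van Ryzin 2004).** *In the model of §2, it is optimal in each state $(t,x)$, with $t,x\ge1$, to offer an efficient set $S_k$ whose index maximizes $R_k-Q_k\,\Delta V_{t-1}(x)$. The largest such index, $k_t^*(x)$, is increasing in the remaining capacity $x$ and decreasing in the remaining time $t$.*

**Proof.** By Lemma 2 and $V_0=0$, the number $v=\Delta V_{t-1}(x)$ is decreasing in $x$ and increasing in $t$. In particular, $v\ge\Delta V_0(x)=0$. By (2) and Proposition 1, every optimal set is efficient, so it suffices to maximize over $S_1,\dots,S_m$. Finally, $k_t^*(x)=\kappa(v)$, and Lemma 1 gives both monotonicity claims. $\square$

Definition 1 counts the empty set as efficient. The appendix shows that the theorem also holds if that set is left off the list. The following example illustrates (4) and is not part of the proof.

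**Example 1.** In the three-fare example of Talluri and van Ryzin, the efficient pairs $(Q,R)$ are $(0,0)$, $(0.3,240)$, $(0.8,465)$ and $(1,505)$. Take $\lambda=1$, $t=3$ and $x=2$. Then $v=416.5$ and $c=131.8$. In Table 1, the line touches $V_2$ at capacities 1 and 2, and its translate touches $V_3$ at capacity 2. Inequality (3) reads $373.2\le416.5\le486.35$.

**Table 1. A Supporting Line Before and After One Bellman Step**

| $y$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $V_2(y)$ | 0 | **593.5** | **1010** | 1010 |
| $L(y)$ | 177 | **593.5** | **1010** | 1426.5 |
| $V_3(y)$ | 0 | 655.45 | **1141.8** | 1515 |
| $L(y)+c$ | 308.8 | 725.3 | **1141.8** | 1558.3 |

### 3.3. Time-Varying Data

The inductive step of Lemma 2 uses only the data of period $t$. The lemma therefore holds, with the same proof, when arrival probabilities, fares and choice probabilities vary over time. Each period then has its own list of efficient sets. Its optimal sets belong to that list, and the largest optimal index is increasing in $x$. This recovers the extension noted in §4.1 of Talluri and van Ryzin (2004). Indices from different lists are not comparable, so monotonicity of the index in $t$ is not asserted in this case.

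## 4. Comparisons to Earlier Proofs

The proofs differ mainly in how they establish monotonicity of the marginal values.

*The original proof.* Talluri and van Ryzin expand a second difference of $V_t$ into four optimized terms at three capacities. They bound two terms by using sets that are optimal in other states, and regroup the result. A separate lemma treats time. Inequality (4) replaces both arguments. Their development also uses parametric linear programming and a converse to Proposition 1, neither of which the theorem needs.

*The recursion for marginal values.* The shortest alternative we know is the following, which we regard as folklore. It parallels the threshold recursion of Derman et al. (1972). Define $g(v)=\lambda\max_S\{R(S)-vQ(S)\}$ and subtract the Bellman equations at adjacent capacities to get

$$\Delta V_t(x)=\Delta V_{t-1}(x)+g\big(\Delta V_{t-1}(x)\big)-g\big(\Delta V_{t-1}(x-1)\big),\qquad x\ge2,$$

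with a separate formula at $x=1$. One shows that $g$ is nonnegative, that $g$ is decreasing, and that $v+g(v)$ is increasing. The recursion is then used once for capacity and once for time. Our proof needs neither the recursion nor either monotonicity property. The maximum enters the inductive step only as one nonnegative constant, which cancels.

*Interlacing by cases.* Lu (2018) uses the same cycle from concavity to (3) and back, in the accept-or-reject model. That proof gives each half of (3) its own argument and compares acceptance decisions at neighboring capacities. In ours, the two halves are the single inequality (4), read on either side of the point of contact. No optimal decision is examined.

*Sample paths.* Concavity can also be proved by coupling systems with different inventories, as in Zhao and Zheng (2000). This requires constructing policies that imitate one another up to a stopping time and checking their feasibility. Our proof works with (1) alone.

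The saving in length is large relative to the original proof, and a few lines relative to the folklore recursion. In both cases, two monotonicity arguments are replaced by one substitution.

## 5. Conclusion

The monotonicity in Theorem 1 comes from three features of the Bellman operator. It preserves order, its value at $x$ depends only on the states $x-1$ and $x$, and at positive capacities it carries a line to a parallel line that is no lower. A supporting line that touches the value function at $x-1$ and $x$ therefore becomes one that touches the next value function at $x$. This orders the marginal values, and the order of the optimal efficient sets follows.

## Appendix. Omitting the Empty Set

In their running example, Talluri and van Ryzin index only the nonempty efficient sets. Lemma 1 applies unchanged to that shorter list. To obtain Theorem 1 under this convention, it is enough to show that some nonempty set is optimal in every state with $t,x\ge1$.

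If $Q$ is identically zero, all sets tie. Otherwise, let $U$ maximize $R(S)/Q(S)$ over the sets with $Q(S)>0$, and call the maximum $\rho$. Then $R(S)\le\rho\,Q(S)$ for every $S$, so (1) gives $V_t(1)\le\rho$ by induction on $t$. By concavity, $v=\Delta V_{t-1}(x)\le V_{t-1}(1)\le\rho$. Hence $R(U)-vQ(U)\ge0$, and the nonempty set $U$ does at least as well as the empty set. $\square$
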